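# Understanding How Much Lookahead Stabilizes Momentum SGD: Exact Thresholds at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead is usually wrapped around SGD with momentum, but its stability theory concerns plain SGD, where the proved benefit is matched by lowering the learning rate. We ask whether lookahead makes momentum SGD more stable when the momentum $\beta$ and the effective learning rate are both held fixed. On smooth convex losses we find the exact critical learning rate. Up to this rate, the generalization error after $T$ rounds on $n$ samples is $\mathcal O(T/n)$ for every batch size. Above it, the coefficient of $1/n$ can grow exponentially in $T$. A suitable slow step raises the critical rate if and only if $\beta>0$. With $k$ inner steps, the supremum of the gain is exactly $(4k-2)/(k+1)$. As $\beta\to1$, each further nested lookahead layer adds $3(k-1)/(k+1)$ to the best gain, and the best gain over all depths is asymptotically $\frac{3(k-1)}{k+1}\log_k\frac1{1-\beta}$.

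## 1 Introduction

Given samples $\mathcal S=\{\xi_i\}_{i=1}^n$ drawn independently from a distribution $\mathcal D$, a model is trained by solving

$$\min_\theta F_{\mathcal S}(\theta)\triangleq\frac1n\sum_{i=1}^n\ell(\theta;\xi_i).\tag{1}$$

Lookahead [1] runs an inner optimizer for $k$ steps and then retains a fraction $\alpha$ of the displacement. For inner SGD with learning rate $\eta$, Zhou et al. [2] bounded its excess risk on convex problems by $\mathcal O\big(\frac1{\alpha\eta kT}+\eta+\frac{\alpha\eta kT}n\big)$. They also suggested that lookahead should benefit other inner optimizers.

This bound is no better than the corresponding bound for SGD with learning rate $\alpha\eta$. However, the experiments in [2] use momentum $0.9$, which the analysis does not cover. If the momentum buffer is kept when the weights are pulled back, lookahead changes the relation between velocity and position. We therefore ask:

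*At the same momentum and the same training speed, is lookahead more stable than its inner optimizer, and by how much?*

We measure speed by the effective learning rate $\gamma=\alpha\eta/(1-\beta)$. This is the eventual displacement per step under a constant unit gradient.

**Our Contributions.** Firstly, we determine the critical value $\gamma^*$ of $\gamma$ on smooth convex losses for every choice of parameters and every nesting depth. It is given by a small eigenvalue problem. The lower bound above $\gamma^*$ holds for the generalization error itself, so no other proof technique can extend the range.

Secondly, we compare $\gamma^*$ with its value for the inner optimizer. Without momentum, lookahead lowers it. With any positive momentum, a suitable $\alpha$ raises it. The ratio is always below $(4k-2)/(k+1)$, and this constant is sharp. For $k=5$ the ceiling is $3$, and $\beta=0.9$ already permits $2.92$. For such parameters the gain disappears if the buffer is interpolated along with the weights.

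Finally, we find the optimal gain of multilayer lookahead as $\beta\to1$, both at each fixed depth and over all depths. The latter is unbounded and grows logarithmically, and we identify its leading constant.

## 2 Related Work

**Lookahead Algorithms.** Zhang et al. [1] introduced lookahead and experimented with keeping, interpolating and resetting the inner optimizer's state. Li and Lei [3] refined the analysis of [2] through on-average stability, again for inner SGD. Nested lookahead appears in [4, 5], and Chavdarova et al. [5] used lookahead to damp rotation in games. Agarwala [6] studied the convergence of two-phase optimizers with inner and outer momentum through their linear dynamics. These works do not determine a generalization threshold for lookahead with inner momentum.

**Generalization Analysis of Momentum.** Hardt et al. [7] proved stability of SGD on smooth convex losses, and Chen et al. [8] treated momentum on quadratics. Lei et al. [9] proved stability of momentum SGD on smooth convex losses under sufficient step-size conditions. Attia and Koren [10] showed that Nesterov's method can be exponentially unstable. We borrow their idea of placing an unstable sequence of Hessians along a trajectory.

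**Control-Theoretic Analysis.** Our upper bound is a dissipativity argument in the tradition of [11–13]. It uses a version of the auxiliary iterate for heavy ball [14] and the S-lemma [15]. Such arguments provide sufficient conditions. Here we prove that the condition is also necessary, and we optimize it over the lookahead parameters.

## 3 Notations and Preliminaries

**Losses and Errors.** Throughout, each $\ell(\cdot;\xi)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^d$. Minibatches are independent, uniformly random subsets of size $b$, so $b=n$ means full-batch training. Let $F=\mathbb E_\xi\ell(\cdot;\xi)$. For an output $\theta$, we follow [2] and write

$$\varepsilon_{\rm gen}=\mathbb E[F(\theta)-F_{\mathcal S}(\theta)],\qquad\varepsilon_{\rm opt}=\mathbb E[F_{\mathcal S}(\theta)-\min F_{\mathcal S}],\qquad\varepsilon_{\rm exc}=\varepsilon_{\rm opt}+\varepsilon_{\rm gen}.$$

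**Lemma 1** (Uniform Stability [7]). *Suppose that replacing one training sample changes the expected loss of the output at any test sample by at most $\epsilon$. Then $|\varepsilon_{\rm gen}|\le\epsilon$.*

**Lookahead with Momentum.** Algorithm 1 has depth $p\ge1$, loop length $k\ge2$, momentum $\beta\in[0,1)$, and parameters $\alpha_1,\dots,\alpha_p,\omega\in(0,1]$. Ordinary lookahead has $p=1$. The buffer is *kept* when $\omega=1$.

> **Algorithm 1: Lookahead with Momentum**
>
> Start from $v=\theta_0$ and $m=0$.
>
> **Layer 0.** Query a minibatch gradient $g$ at $v$. Set $m\leftarrow\beta m+g$, then $v\leftarrow v-\eta m$.
>
> **Layer $l\ge1$.** Save $v_{\rm old}=v$ and run layer $l-1$ exactly $k$ times. Set $v\leftarrow v_{\rm old}+\alpha_l(v-v_{\rm old})$.
>
> **Round $t=1,\dots,T$.** Save $m_{\rm old}=m$ and run layer $p$. Set $\theta_t=v$ and $m\leftarrow m_{\rm old}+\omega(m-m_{\rm old})$.
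>
> **Output.** Either $\theta_T$ or the average $\bar v$ of all query points.

Put $K=k^p$, $\alpha=\prod_l\alpha_l$, $a=\alpha/(1-\beta)$ and $\gamma=a\eta$. A round starting from $(\theta,m_0)$ has queries $v_j$ and gradients $g_j$, for $0\le j<K$, which obey

$$\begin{aligned}m_{j+1}&=\beta m_j+g_j,& v_j&=\theta-\eta\sum_{i=1}^jA_{ji}m_i,\\ m^+&=m_0+\omega(m_K-m_0),&\theta^+&=\theta-\alpha\eta\sum_{i=1}^Km_i.\end{aligned}\tag{2}$$

The weight $A_{ji}\in[\alpha,1]$ is the product of the slow steps already applied to the $i$-th displacement. With $\pi_l=\alpha_1\cdots\alpha_{l-1}(1-\alpha_l)$, telescoping gives

$$A_{ji}=\alpha+\sum_{l=1}^p\pi_l\,\mathbf 1\{\text{queries }i-1\text{ and }j\text{ lie in the same run of layer }l\}.\tag{3}$$

**Definition 1** (Critical Rate). *For real $m_0,\dots,m_K$, let $g_j=m_{j+1}-\beta m_j$ and $\Gamma=\sum_jg_j$. Define*

$$N=a\Gamma^2+\frac{2a\beta}{\omega}\Gamma m_0-2\sum_{j=0}^{K-1}g_j\sum_{i=1}^jA_{ji}m_i,\qquad D=\sum_{j=0}^{K-1}g_j^2,$$

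$$\kappa=\max\{N/D:\ m\ne0,\ m^+=\pm m_0\},\qquad\gamma^*=\frac{2a}{\kappa L}.$$

If $g=0$, then $m^+=\nu m_0$ with $\nu=1-\omega+\omega\beta^K\in[0,1)$. Thus $D$ is positive definite on both subspaces $m^+=\pm m_0$, and $\kappa$ is the larger of the top eigenvalues of two $K\times K$ problems. Lemma 2 in Appendix A shows that $\kappa\ge a$. For vector-valued sequences, products in quadratic forms mean inner products.

## 4 Excess Risk Analysis of Lookahead with Momentum

### 4.1 Results on the Critical Learning Rate

**Theorem 1.** *Algorithm 1 has the following properties.*

*(1) If $\gamma\le\gamma^*$, then for all $n,b,T,d$, both outputs are uniformly stable and*

$$|\varepsilon_{\rm gen}|\le\frac{CG^2\gamma KT}{n},$$

*where $C$ depends only on $k,p,\beta,\omega$ and the $\alpha_l$.*

*(2) If $\gamma>\gamma^*$, there are $c>0$ and $r>1$ with the following property. For every sufficiently large $T$, there are a loss on $\mathbb R^4$ and a two-point distribution for which the full-batch output $\theta_T$ satisfies*

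$$\lim_{n\to\infty}n\,\varepsilon_{\rm gen}\ge cr^T.$$

The proof is in Appendix B.1. The difficulty in part (2) is that convexity constrains every step, while $\kappa$ involves only a sum over a round. We add a coordinate in which the perturbation is large and grows slowly. Very small gradients in that coordinate transfer slack between the steps, so that only the sum matters.

**Corollary 1.** *Suppose $\vartheta=\gamma/\gamma^*<1$ and $F_{\mathcal S}$ has a minimizer $\theta^*_{\mathcal S}$. With $\Delta=\mathbb E\|\theta_0-\theta^*_{\mathcal S}\|^2$, the output $\bar v$ satisfies*

$$\varepsilon_{\rm exc}\le\frac1{1-\vartheta}\Big(\frac{\Delta}{2\gamma KT}+\frac{\vartheta G^2}{Lb}\Big)+\frac{CG^2\gamma KT}n.$$

Appendix B.2 gives the proof. For fixed parameters below the threshold, taking $b\ge\sqrt n$ and $T\asymp\sqrt n$ gives excess risk $\mathcal O(1/\sqrt n)$.

### 4.2 Results on the Gain over Momentum SGD

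Momentum SGD is the case $\alpha=\omega=1$. By Lemma 3 in Appendix A, its value of $\kappa$ is $\kappa_0=(1+\beta)/(1-\beta)^2$, and its critical rate is $\gamma_0=\frac{2(1-\beta)}{(1+\beta)L}$. We define the *gain* over this baseline by

$$R\triangleq\gamma^*/\gamma_0=\alpha\kappa_0/\kappa.$$

When $R>1$, every $\gamma\in(\gamma_0,R\gamma_0]$ separates the two algorithms. Lookahead obeys Theorem 1(1), while momentum SGD with the same $\gamma$ and $\beta$ falls under Theorem 1(2).

**Theorem 2.** *Let $p=1$, and keep the buffer in parts (1)–(3).*

*(1) If $\beta=0$, then $R=\alpha$.*

*(2) If $\beta>0$, there is $\alpha_0<1$ such that $R>1$ for all $\alpha\in(\alpha_0,1)$.*

*(3) For all $\alpha$ and $\beta$,*

$$R<\frac{4k-2}{k+1}.$$

*The gain tends to this bound as $\beta\to1$ with $\alpha=(2k-1)(1-\beta)/6$.*

*(4) If the buffer is interpolated, so that $\omega=\alpha<1$, and $\beta>\frac{k-1}{k+1}$, then $R<1$.*

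The proof is in Appendix B.3. Part (1) says that plain inner SGD needs $\eta L\le2$ however small $\alpha$ is. Parts (2) and (3) give a benefit that rescaling the learning rate cannot reproduce.

To see where it comes from, note that momentum SGD queries gradients behind the point at which its buffer would bring it to rest. This lag causes the instability. The fast weights run ahead of the slow weights and offset the lag. Their lead varies within a round, however, and a worst-case loss exploits that variation. As $\beta\to1$, the best gain is

$$1+\frac{(\text{mean lead})^2}{\text{variance of the lead}}.\tag{4}$$

For one layer the lead is uniform on $\{0,\dots,k-1\}$, which gives the constant in part (3).

## 5 Multilayer Lookahead

With several layers, the lead at a random step is a sum of independent terms, one from each layer. Formula (4) therefore suggests that their benefits add.

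**Theorem 3.** *Fix $k\ge2$, keep the buffer, and let $\beta\to1$.*

*(1) For each fixed depth $p$,*

$$\sup_{\alpha_1,\dots,\alpha_p}R\ \longrightarrow\ 1+\frac{3p(k-1)}{k+1}.$$

*The limit is attained by*

$$\alpha_1=\dots=\alpha_{p-1}=\frac1k,\qquad\alpha_p=k^{p-1}(1-\beta)\Big(\frac{p(k-1)}4+\frac{k+1}{12}\Big).\tag{5}$$

*For this choice, the constant $C$ in Theorem 1 stays bounded as $\beta\to1$.*

*(2) Over all depths,*

$$\sup_{p}\ \sup_{\alpha_1,\dots,\alpha_p}R=(1+o(1))\,\frac{3(k-1)}{k+1}\log_k\frac1{1-\beta}.$$

Appendix C gives the proof. To leading order, layers help until a round is about as long as the buffer's memory $1/(1-\beta)$, and further layers add nothing. Among fixed loop lengths the best is $k=2$, whose optimal gain is asymptotically $\log_2\frac1{1-\beta}$.

**Limitation Discussion.** These are worst-case results for convex losses, and they do not establish an advantage on neural networks. The comparison holds $\beta$ fixed. Since $\kappa\ge a$, no variant exceeds the threshold $2/L$ of SGD without momentum.

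Theorem 1(2) concerns the coefficient of $1/n$, and we do not estimate how large $n$ must be. Large batches are necessary there. A given sample is used with probability at most $bKT/n$, so a bound $\mathcal O(bT^2/n)$ always holds.

## 6 Numerical Evaluation

We evaluate the threshold at $k=5$ and $\beta=0.9$, the values used in [2], with $p=\omega=1$. On the subspace $m_k=m_0$, expand formulas (9) and (10) of Appendix A in Fourier modes and complete the square in the nonconstant modes. For $\alpha<1$, the maximum of $N/D$ is then the largest root of

$$(1-\beta)^2\kappa=1+\beta-(1-\alpha)\big(2\beta+k(1-\beta)\big)+\sum_{l=1}^{k-1}\frac{(1-\alpha)^2\beta^2}{\kappa|1-\beta e^{2\pi il/k}|^2-1-\beta}.$$

On $m_k=-m_0$ we have $N/D\le(1+\beta\sqrt k)/|1-\beta e^{\pi i/k}|^2<8.6$, so that subspace does not affect Table 1.

Table 1: Critical rates for $k=5$ and $\beta=0.9$, rounded.

| $\alpha$ | 1 | 0.8 | 0.5 | 0.2 | 0.15 |
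|---|---|---|---|---|---|
| $\kappa$ | 190 | 144 | 75.6 | 14.6 | 9.75 |
| $L\gamma^*$ | 0.105 | 0.111 | 0.132 | 0.274 | 0.308 |
| Gain $R$ | 1 | 1.06 | 1.26 | 2.60 | 2.92 |

Both slow steps used for networks in [2], $0.8$ and $0.5$, give a gain. A smaller one comes close to the ceiling of $3$.

## 7 Conclusion

We determined the exact range of learning rates in which lookahead with momentum has an $\mathcal O(T/n)$ generalization bound on smooth convex losses, uniformly over batch sizes. At equal momentum and speed, one layer enlarges this range by a factor approaching $(4k-2)/(k+1)$. Optimal nesting enlarges it by a factor logarithmic in the memory of the buffer.

## A Auxiliary Lemmas

Let $z=\theta-(\gamma\beta/\omega)m_0$. Since $\Gamma=(1-\beta)\sum_{i=1}^Km_i+\beta(m_K-m_0)$, equation (2) gives $z^+=z-\gamma\Gamma$. Substituting for $v_j-z$, we obtain, for arbitrary vectors $g_j$,

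$$\sum_j\langle g_j,v_j\rangle=\frac{\|z\|^2-\|z^+\|^2}{2\gamma}+\frac\eta2N.\tag{6}$$

**Lemma 2.** *We have $\kappa\ge a$. There is $P\ge0$, positive if $\beta>0$, such that all vector-valued sequences satisfy*

$$N+P(\|m^+\|^2-\|m_0\|^2)\le\kappa D.\tag{7}$$

*Consequently $V=\frac{\|z\|^2}{2\gamma}+\frac{\eta P}2\|m_0\|^2$ satisfies*

$$V^+-V\le\sum_j\Big(\frac{\eta\kappa}2\|g_j\|^2-\langle g_j,v_j\rangle\Big).\tag{8}$$

*Proof.* It suffices to treat scalars and sum over coordinates. The form $E=(m^+)^2-m_0^2$ takes both signs, and $W=\kappa D-N$ is nonnegative where $E=0$.

Take $x,y$ with $E(x)=1$ and $E(y)=-1$. The equation $E(x+ty)=0$ has roots $t_1<0<t_2$ with $t_1t_2=-1$. Hence

$$0\le t_2W(x+t_1y)-t_1W(x+t_2y)=(t_2-t_1)\big(W(x)+W(y)\big).$$

Any $P$ between $\sup_{E=-1}(-W)$ and $\inf_{E=1}W$ now satisfies (7).

Taking $g=0$ shows $P\ge0$. Taking $m_0=0$ and only $g_{K-1}$ nonzero shows $\kappa\ge a$. For $m_0=1$ and $g=(t,0,\dots,0)$, we have $N=at^2+2a\beta t/\omega$ and $D=t^2$. Small $t>0$ then excludes $P=0$ when $\beta>0$. Finally, (6) and (7) give (8). ∎

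For a finite sequence $x=(x_1,\dots,x_B)$ with sum $S$, define

$$Q(x)=(1+\beta)\sum_i\|x_i\|^2-(1-\beta)\|S\|^2-2\beta\langle x_B,S\rangle.$$

Split $m_1,\dots,m_K$ into consecutive blocks of length $k^l$, and let $Q_l$ be the sum of $Q$ over these blocks. Put

$$M=\sum_{j=1}^K\|m_j\|^2,\qquad J=\sum_{j=1}^K\|m_j-m_{j-1}\|^2.$$

**Lemma 3.** *Let $\omega=1$ and $\|m_K\|=\|m_0\|$. Then*

$$N=\alpha(1+\beta)M+\sum_{l=1}^p\pi_lQ_l,\tag{9}$$

$$D=(1-\beta)^2M+\beta J.\tag{10}$$

*In particular, $\kappa=\kappa_0$ when $\alpha=1$. If a nonzero such sequence has $Q_l\ge0$ for every $l$, then all choices of slow steps satisfy*

$$R\le1+\frac{\beta J}{(1-\beta)^2M}.\tag{11}$$

*Proof.* With $S_j=x_1+\dots+x_j$, we have

$$2\sum_{j<B}\langle x_{j+1},S_j\rangle=\|S\|^2-\sum_i\|x_i\|^2,$$

$$2\sum_{j<B}\langle x_j,S_j\rangle=\|S\|^2+\sum_i\|x_i\|^2-2\langle x_B,S\rangle.$$

Thus $-2\sum_{j<B}\langle x_{j+1}-\beta x_j,S_j\rangle=Q(x)$. By (3), the last term of $N$ equals $\alpha Q_p+\sum_l\pi_lQ_l$.

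With $S=\sum_{i=1}^Km_i$, the first two terms of $N$ equal

$$a\|(1-\beta)S+\beta m_K\|^2-a\beta^2\|m_0\|^2=\alpha(1-\beta)\|S\|^2+2\alpha\beta\langle m_K,S\rangle.$$

Adding proves (9), and (10) follows by expansion. When $\alpha=1$, constant sequences maximize $N/D$. Finally, if all $Q_l\ge0$, then (7) gives $\kappa\ge\alpha(1+\beta)M/D$, which is (11). ∎

Define the *lead* of query $j$ by $u_j=\sum_{i=1}^jA_{ji}$. Let $\bar u$, $s^2$ and $U$ be its mean, variance and maximum over $0\le j<K$. Set

$$\Psi=a-\bar u+\sqrt{(a-\bar u)^2+s^2}.$$

**Lemma 4.** *If $\omega=1$, then*

$$|(1-\beta)\kappa-\Psi|\le4K(1-\beta)(a+U).$$

*Moreover, $2a/\Psi\le1+\bar u^2/s^2$. Equality holds at $a=(\bar u^2+s^2)/(2\bar u)$, where $\Psi=s^2/\bar u$.*

*Proof.* Normalize $D=K$, so that $\sum_j|g_j|\le K$, and put $\bar g=\Gamma/K$. For either sign in $m_K=\pm m_0$, every $g$ determines exactly one sequence $m$. It is $m_i=\sum_{l\ge0}\beta^lg_{i-1-l}$, where $g$ is extended periodically or antiperiodically.

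In the periodic case, sums of consecutive terms of $g-\bar g$ have absolute value at most $K$. In the antiperiodic case the same holds for $g$. Abel summation gives $|m_i-\mu|\le K$, with $\mu=\bar g/(1-\beta)$ in the first case and $\mu=0$ in the second. Substitution in Definition 1 gives

$$\Big|N-2\mu\sum_j(a-u_j)g_j\Big|\le aK^2+2aK+2aK^2+2UK^2\le4K^2(a+U).$$

Use the inner product that averages over $j$. The maximum of $2\langle\mathbf 1,g\rangle\langle a-u,g\rangle$ over unit vectors $g$ is $\langle\mathbf 1,a-u\rangle+\|a-u\|=\Psi\ge0$. This proves the first claim.

For the second, $\Psi^2-2(a-\bar u)\Psi-s^2=0$ implies

$$\frac{2a}\Psi=1+\frac{\bar u^2}{s^2}-\Big(\frac{\bar u}s-\frac s\Psi\Big)^2.\qquad∎$$

## B Proof of the Results in Sec. 4

### B.1 Proof of Theorem 1

The condition $\gamma\le\gamma^*$ is equivalent to $\eta\kappa L\le2$. Step 1 proves part (1), and Steps 2–5 prove part (2).

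**Step 1. Stability below the threshold.** Fix the minibatch indices. Consider two runs whose losses agree except at one step, where the gradients at the common query differ by $e$. Their difference obeys (2). At every other step, smoothness and convexity give

$$\|g_j\|\le L\|v_j\|,\qquad\langle g_j,v_j\rangle\ge\|g_j\|^2/L$$

for the differences.

Since $\eta L\le2/\kappa$, induction through the exceptional round bounds every $\|v_j\|/\eta$ and $\|m_j\|$ by a constant times $\|e\|$. At its end, $V\le C_1\eta\|e\|^2$. By (8), $V$ does not increase in later rounds.

If $\beta>0$, then $P>0$, so $\|\theta\|/\eta+\|m_0\|\le C_2\|e\|$ at each later round boundary. If $\beta=0$, then $z=\theta$ and the old buffer is unused. In both cases, induction within a round bounds all weight differences by $C_3\gamma\|e\|$.

Now pass from one dataset to a neighboring one by changing the dataset used at one step at a time. Each step uses the replaced sample with probability $b/n$, and in that event $\|e\|\le2G/b$. The expected output distance is therefore at most $2C_3G\gamma KT/n$. Lipschitz continuity and Lemma 1 finish part (1).

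**Step 2. A growing perturbation.** Suppose $\eta\kappa L>2$, and identify $\mathbb C$ with $\mathbb R^2$. For $|\zeta|\ge1$ and $\zeta\ne1$, feed the gradients $\zeta^tg_j$ into round $t=0,1,\dots$ of (2). There is a solution proportional to $\zeta^t$, with amplitudes

$$m_0=\frac{\omega\sum_j\beta^{K-1-j}g_j}{\zeta-\nu},\qquad z=-\frac{\gamma\Gamma}{\zeta-1}.$$

Denote its query amplitudes by $v_j(g,\zeta)$. Both $m$ and $v_j-z$ are linear in $g$ and continuous in $\zeta$, including at $\zeta=1$.

Let $g$ attain $\kappa$. Choose $\zeta\ne1$ on the unit circle close to the corresponding sign $\pm1$. By (6) and continuity, the numbers

$$e_j=\langle g_j,v_j(g,\zeta)\rangle-|g_j|^2/L$$

have sum $\eta N/2-D/L>0$. Choose $y_j<e_j$ with $Y=\sum_jy_j>0$. For $r>1$, set

$$\tilde g_j=-y_j\sqrt{(r-1)/(\gamma Y)}.$$

As $r\downarrow1$, we have $v_j(\tilde g,r)=\sqrt{\gamma Y/(r-1)}+o(1)$. Hence $\tilde g_jv_j(\tilde g,r)\to-y_j$ and $\tilde g_j\to0$.

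Fix $r>1$ sufficiently close to $1$. In $\mathbb C\times\mathbb R=\mathbb R^3$, the solution

$$\hat g_{t,j}=r^t\big(\zeta^tg_j,\ \tilde g_j\big),\qquad\hat v_{t,j}=r^t\big(\zeta^tv_j(g,r\zeta),\ v_j(\tilde g,r)\big)$$

satisfies $\langle\hat g,\hat v\rangle>\|\hat g\|^2/L$ at every step. Equivalently, $\|\hat g-\frac L2\hat v\|<\frac L2\|\hat v\|$, and the ratio of the two sides does not depend on $t$.

A scalar multiple of a symmetric orthogonal matrix maps $\hat v$ to $\hat g-\frac L2\hat v$. Adding $\frac L2I$ gives symmetric matrices with

$$H_{t,j}\hat v_{t,j}=\hat g_{t,j},\qquad h_0I\preceq H_{t,j}\preceq(L-h_0)I$$

for some fixed $h_0>0$. The slow weights $\hat v_{t,0}$ are nonzero and grow as $r^t$.

**Step 3. Exciting the perturbation.** Run one scalar round from the zero state, with $g_0=1$ and $g_j=hv_j$ for $j\ge1$. Then $m_j$ is a polynomial in $h$ of degree exactly $j-1$. Since $K\ge2$, the polynomials $\theta^+=-\alpha\eta\sum_jm_j$ and $m^+=\omega m_K$ are linearly independent. Two values $h_1,h_2\in(0,L)$ therefore produce independent states. Decrease $h_0$ so that both lie in $[h_0,L-h_0]$.

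Using these two values in the three coordinate directions gives a basis of the state space $\mathbb R^3\times\mathbb R^3$. Expand the initial state of Step 2 in this basis. For every $T$, the first $T-1$ rounds of Step 2 must carry some basis state to slow weights of norm at least $cr^T$.

We have thus found a unit vector $e$ and matrices $H_1,\dots,H_{KT-1}$ with spectra in $[h_0,L-h_0]$. Starting from zero, the gradients $g_0=e$ and $g_i=H_iv_i$ produce final slow weights $w_T$ with $\|w_T\|\ge cr^T$. From here on, constants do not depend on $T$.

**Step 4. A convex function with these Hessians.** Write $\theta=(x,w)\in\mathbb R\times\mathbb R^3$ and translate so that $\theta_0=0$. For $\epsilon>0$, put $x^*=G/(4\epsilon)$. Let $f_0$ be the radial Huber function that equals $\frac\epsilon2\|\theta-(x^*,0)\|^2$ within distance $2x^*$ of its center. It is convex, $\epsilon$-smooth and $G/2$-Lipschitz.

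Assume $\epsilon\le(1-\beta)/(2\eta KT)$. By induction, the run on $f_0$ stays in $[0,x^*/2]\times\{0\}$ and has $x$-gradients in $[-G/4,-G/8]$. Write $x_i$ for its query coordinates and $x_{\rm out}$ for its final slow coordinate.

Every query except the first has $x_i\ge x_{\min}\triangleq\alpha\eta G/8$. The slow coordinate advances by at least $x_{\min}$ per round, and excursions within a round are bounded. Thus only queries from the last $\mathcal O(1)$ rounds lie within distance $1$ of $x_{\rm out}$.

For $i\ge1$, the coordinate $x_i$ is a polynomial in $\epsilon$ of degree exactly $i-1$. We may therefore choose $\epsilon\asymp1/T$ so that all queries are distinct. Define

$$f(\theta)=f_0(\theta)+\frac12\sum_{i=1}^{KT-1}\chi\big(\theta-(x_i,0)\big)\,w^\top(H_i-\epsilon I)w.$$

Here $\chi(y)=\chi_0(\log\|y\|/\tau)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,-2]$, and vanishes on $[-1,\infty)$. As $\tau\to\infty$, the support of $\chi$ shrinks to a point and

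$$\sup_y\big(\|y\|\|\nabla\chi(y)\|+\|y\|^2\|\nabla^2\chi(y)\|\big)\to0.$$

For large $\tau$ the supports are disjoint. On the $i$-th one, $\nabla^2f$ is uniformly as close as we wish to $\operatorname{diag}(\epsilon,(1-\chi)\epsilon I+\chi H_i)$.

Take $T$ large, and then $\tau$ large. The function $f$ is $3G/4$-Lipschitz, and its Hessian has spectrum in $[\epsilon/2,L-h_0/2]$ throughout the quadratic region of $f_0$. Its gradient on the axis is unchanged. At the $i$-th query, for $i\ge1$, its Hessian is $\operatorname{diag}(\epsilon,H_i)$.

**Step 5. Generalization error.** Fix smooth bumps $\varphi_0,\varphi_1,\varphi_2$ equal to $1$ near zero. Their supports lie in $(-x_{\min},x_{\min})$, $(-1,1)$ and the unit ball of $\mathbb R^3$, respectively. With $e'=-w_T/\|w_T\|$, set

$$\psi(x,w)=\varphi_2(w)\big\langle\varphi_0(x)e+\varphi_1(x-x_{\rm out})e',\,w\big\rangle,\qquad\ell(\theta;\xi)=f(\theta)+\delta\xi\psi(\theta),$$

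where $\xi$ is uniform on $\{-1,1\}$. The $C^2$ norm of $\psi$ is bounded independently of $T$, and for large $T$ its support lies in the quadratic region. Taking $\delta$ to be a small constant times $\epsilon$ makes both losses convex, $L$-smooth and $G$-Lipschitz.

We have $F=f$ and $F_{\mathcal S}=f+\sigma\psi$, with $\sigma=\frac\delta n\sum_i\xi_i$. The output $\theta_T(\sigma)$ is smooth near $\sigma=0$. The $w$-component of its derivative at zero obeys the linear recursion of Step 3, with an additional bounded forcing in the last $\mathcal O(1)$ rounds. It therefore equals $w_T+\mathcal O(1)$.

Let $\Phi(\sigma)=\psi(\theta_T(\sigma))$. Then $\Phi$ is bounded, $\Phi(0)=0$, and $\Phi'(0)=-\|w_T\|+\mathcal O(1)$. Since $\mathbb E\sigma^2=\delta^2/n$ and $\mathbb E|\sigma|^3=\mathcal O(n^{-3/2})$,

$$n\,\varepsilon_{\rm gen}=-n\,\mathbb E[\sigma\Phi(\sigma)]\ \longrightarrow\ \delta^2\big(\|w_T\|+\mathcal O(1)\big)\ge c'r^T/T^2.$$

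Slightly decreasing $r$ proves part (2). ∎

### B.2 Proof of Corollary 1

Translate $\theta^*_{\mathcal S}$ to zero, apply (8) to the run itself, and sum over rounds. We have $\eta\kappa/2=\vartheta/L$. Conditionally on a query $v$,

$$\mathbb E\|g\|^2\le\|\nabla F_{\mathcal S}(v)\|^2+G^2/b\le L\langle\nabla F_{\mathcal S}(v),v\rangle+G^2/b.$$

Therefore, summing over all queries,

$$(1-\vartheta)\sum_v\mathbb E\langle\nabla F_{\mathcal S}(v),v\rangle\le\frac\Delta{2\gamma}+\frac{\vartheta G^2KT}{Lb}.$$

By convexity, the left side is at least $(1-\vartheta)KT\varepsilon_{\rm opt}$. Adding Theorem 1(1) completes the proof. ∎

### B.3 Proof of Theorem 2

**Part (1).** For $\beta=0$, Lemma 3 gives $N=M-(1-\alpha)(\sum_{j=1}^km_j)^2$ and $D=M$. Since $k\ge2$, we get $\kappa=1=\kappa_0$.

**Part (2).** Lemma 3 gives

$$N-\alpha\kappa_0D=(1-\alpha)Q_1-\alpha\beta\kappa_0J.$$

Work on the compact set where $D=1$ and $m_k=\pm m_0$. For $\alpha<1$, the right side is negative wherever $Q_1<0$. A nonzero constant sequence has $Q_1=-(1-\beta)k(k-1)m_0^2<0$. Hence $J$ is bounded away from zero on the subset where $Q_1\ge0$. For $\alpha<1$ close to $1$, the right side is negative there too, so $\kappa<\alpha\kappa_0$.

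**Part (3).** Use the test sequence

$$m_j=\mu+j(k-j)-\frac{k^2-1}6,\qquad\mu=\frac{\sqrt\beta\,(k+1)}{3(1-\beta)}.$$

It has $m_0=m_k$. Over $1\le j\le k$, its mean is $\mu$ and its variance is

$$W=\frac{(k^2-1)(k^2+11)}{180}\ge\frac{(k-1)(k+1)^2}{36},$$

where the inequality is equivalent to $(k-2)(k-3)\ge0$. It follows that

$$\begin{aligned}\frac{Q_1}k&=(1+\beta)W-(1-\beta)(k-1)\mu^2+\frac{\beta\mu(k^2-1)}3\\&\ge\frac{(k-1)(k+1)^2}{36}\Big(1+\beta-\frac{4\beta}{1+\sqrt\beta}\Big)\ge0.\end{aligned}$$

Also $M>k\mu^2$ and

$$\beta J=\frac{\beta k(k^2-1)}3=\frac{3(k-1)}{k+1}(1-\beta)^2k\mu^2.$$

Now (11) gives $R<1+3(k-1)/(k+1)$. Sharpness is the case $p=1$ of Theorem 3(1), proved below.

**Part (4).** Take $g_j=1$ and $m_j=1/(1-\beta)$ in Definition 1. With $e=2\beta-(k-1)(1-\beta)>0$, this gives

$$(1-\beta)^2\kappa\ge\alpha k(1-\beta)+e>\alpha\big(k(1-\beta)+e\big)=\alpha(1+\beta).$$

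Thus $R<1$. ∎

## C Proof of the Results in Sec. 5

### C.1 Proof of Theorem 3(1)

Write $j=\sum_{l=1}^pj_lk^{l-1}$ in base $k$. The steps before query $j$ consist, for each $l$, of $j_l$ completed runs of layer $l-1$. Hence

$$u_j=\sum_lc_lj_l,\qquad c_l=k^{l-1}\alpha_1\cdots\alpha_{l-1}.$$

For uniform $j$, the digits are independent, with mean $(k-1)/2$ and variance $(k^2-1)/12$. By Cauchy–Schwarz,

$$\frac{\bar u^2}{s^2}=\frac{3(k-1)}{k+1}\cdot\frac{(\sum_lc_l)^2}{\sum_lc_l^2}\le\frac{3p(k-1)}{k+1},$$

with equality when all $c_l=1$.

Since $s^2\ge1/4$ and $\bar u\le U\le K$, we have $\Psi\ge c(1+a)$ for a constant $c>0$ depending only on $K$. Lemma 4 therefore gives, uniformly in the slow steps,

$$R=\frac{(1+\beta)a}{(1-\beta)\kappa}=\big(1+\mathcal O(1-\beta)\big)\frac{2a}\Psi.$$

The second claim of Lemma 4 now gives the upper bound. The choice (5) has $c_l=1$ and $a=(\bar u^2+s^2)/(2\bar u)$, so it attains the limit.

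It remains to bound $C$. Insert $m_0=1$ and $g=(t,0,\dots,0)$ in (7). The resulting quadratic inequality holds for all $t$, so its discriminant gives

$$(a\beta+P\beta^{2K-1})^2\le\kappa P(1-\beta^{2K})\le2K(1-\beta)\kappa P.$$

Under (5), $a$ is constant and $(1-\beta)\kappa\to(k+1)/6$. Thus $P$ stays bounded above and away from zero, and $2/\kappa$ stays bounded. The constants in Step 1 of Appendix B.1 are consequently uniform in $\beta$. ∎

### C.2 Proof of Theorem 3(2)

Put $\Lambda=\log_k\frac1{1-\beta}$. All estimates below are uniform in the depth and the slow steps.

**Step 1. Attaining the gain.** Use (5) with $p=\lfloor\Lambda-2\log_k\Lambda\rfloor$. Then $K(1-\beta)\le\Lambda^{-2}$, $a+U=\mathcal O(\Lambda)$ and $\Psi=(k+1)/6$. In particular, $\alpha_p\le1$ for $\beta$ close to $1$. The error in Lemma 4 tends to zero, so

$$R=(1+o(1))\frac{3(k-1)}{k+1}\Lambda.$$

**Step 2. A test sequence for every depth.** Let $q=\lfloor\Lambda-\frac12\log_k\Lambda\rfloor$, and assume first that $p\ge q$. With $i_l$ denoting the $l$-th base-$k$ digit of $i$, define

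$$X_l(j)=\sum_{i=0}^{j-1}(k-1-2i_l).$$

This function is nonnegative and $k^l$-periodic, and it vanishes at multiples of $k^l$. Its maximum is at most $k^{l+1}/4$, and its mean over a period is $k^{l-1}(k^2-1)/6$. For $k=2$, sums of these functions are discrete Takagi functions, familiar from the theory of digit sums [16].

Set

$$\rho_j=\rho_-+\sum_{l=1}^qX_l(j),\qquad m_j=\rho_je^{\mathrm i\phi j},\qquad\phi^2=\frac{C_0(1-\beta)}{k^q},$$

where $C_0$ is a large absolute constant. Choose $\rho_-$ so that $\max_j\rho_j$ equals

$$\rho_+\triangleq\frac{\beta(k+1)}{3(1-\beta)}.$$

Since $k^q(1-\beta)\asymp\Lambda^{-1/2}$, we have

$$\rho_-/\rho_+\to1,\qquad\phi k^q\to0,\qquad\phi^2/(1-\beta)^2=\mathcal O(\sqrt\Lambda).$$

Also $|m_K|=|m_0|$. We check that $Q_l\ge0$ for every layer.

**Step 3. Layers $l\le q$.** The off-diagonal coefficients of $Q$ are nonpositive and $\rho_j\ge0$. Inserting the phases can therefore only increase $Q$, and it suffices to treat $\rho$.

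Let $B=k^l$. On a block $I$, the function $\sum_{i\le l}X_i$ has mean $(k+1)(B-1)/6$, vanishes at the last index, and does not depend on $I$. The remaining part of $\rho$ is affine, with some slope $\sigma_I$. If $\mu_I$ and $W_I$ are the mean and variance of $\rho$ on $I$, then

$$\begin{aligned}\frac{Q(\rho_I)}B&=(1+\beta)W_I+(B-1)\mu_I\Big(\frac{\beta(k+1)}3-(1-\beta)\mu_I-\beta\sigma_I\Big)\\&\ge(1+\beta)W_I-\beta(B-1)\mu_I\sigma_I,\end{aligned}$$

because $0\le\mu_I\le\rho_+$.

Periodicity gives $\sum_I\sigma_I=0$. The covariance terms in $\sum_IW_I$ therefore cancel, and

$$\sum_IW_I\ge\frac{B^2-1}{12}\sum_I\sigma_I^2.$$

Let $y_I$ and $y_{I+1}$ be the values of $\rho$ just before the block and at its end. Then

$$\sigma_I=\frac{y_{I+1}-y_I}B,\qquad\mu_I=\frac{(k+1)(B-1)}6+\frac{y_I+y_{I+1}}2+\frac{\sigma_I}2.$$

Telescoping gives $\sum_I\mu_I\sigma_I=\frac12\sum_I\sigma_I^2$. Since $B\ge2$,

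$$Q_l\ge B(B-1)\Big(\frac{(1+\beta)(B+1)}{12}-\frac\beta2\Big)\sum_I\sigma_I^2\ge0.$$

**Step 4. Layers $l>q$.** Again let $B=k^l$. Each block ends with $\rho_j=\rho_-=\min\rho$. If $S$ is its sum, then

$$Q(m_I)\ge2\beta\rho_-^2\sum_{j=0}^{B-1}(1-\cos\phi j)-(1-\beta)|S|^2.$$

The cosine sum is at least $cB\min\{1,\phi B\}^2$ for an absolute $c>0$. For $\phi B\ge2\pi$, this follows from $|\sum_{j<B}e^{\mathrm i\phi j}|\le\pi/\phi\le B/2$. Otherwise, use $1-\cos x\ge2x^2/\pi^2$ on the terms $j\le B/2$.

Summing a geometric series over the periods of $\rho$ gives

$$|S|\le\rho_+\min\Big\{B,\frac{k^q}{\sin(\phi k^q/2)}\Big\}\le\frac{\pi\rho_+}\phi\min\{1,\phi B\}.$$

Therefore

$$Q(m_I)\ge\min\{1,\phi B\}^2\Big(2\beta c\rho_-^2B-\frac{\pi^2\rho_+^2k^q}{C_0}\Big)\ge0$$

for sufficiently large $C_0$ and $\beta$ close to $1$.

**Step 5. Bounding the gain.** The increments of $\rho$ are sums of $q$ independent centered digits, so their mean square is $q(k^2-1)/3$. Moreover,

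$$|m_{j+1}-m_j|^2\le(\rho_{j+1}-\rho_j)^2+\rho_+^2\phi^2,\qquad M\ge K\rho_-^2.$$

By (11),

$$R\le1+\frac{\beta\big(q(k^2-1)/3+\rho_+^2\phi^2\big)}{(1-\beta)^2\rho_-^2}=(1+o(1))\frac{3(k-1)}{k+1}\Lambda.$$

If $p<q$, use the same sequence with $q$ replaced by $p$ and with $\phi=0$. Step 4 is then unnecessary, and Steps 3 and 5 give the same asymptotic upper bound. Together with Step 1, this proves the theorem. ∎
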